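# Metastable States of Wide ReLU Networks at High Training Temperature: Many Minima, One Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all local minima of the high-temperature free energy of shallow networks with $K$ rectified linear units (ReLU). The student has normalized weights and matches an orthonormal teacher in size. No symmetry ansatz is made. At every fixed rescaled training set size $\alpha\ne2\pi$, we prove that every local minimum has a generalization error within $O(1/K)$ of one explicit learning curve. At $\alpha=2\pi$ the bound is $O(K^{-1/2})$. Two constructions for $\alpha>2\pi$ and large $K$ show the limits of this result. First, there are at least $2^KK!$ local minima, and the errors of two of them differ by an explicit amount of order $1/K$. Second, an arbitrarily small sigmoidal admixture to the activation produces local minima whose errors remain separated as $K\to\infty$.

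*Keywords:* Neural Networks, Statistical Physics, Metastability

## 1. Introduction

Stochastic training of a large neural network can remain in a local minimum of the free energy for a very long time. The equilibrium learning curve, which describes the global minimum, may therefore say little about the outcome of training. Soft committee machines with sigmoidal units are the classical example: a poorly generalizing state survives far beyond the specialization transition [1, 2].

Oostwal, Straat and Biehl [3] found a more favorable picture for ReLU networks. Assuming that all hidden units are equivalent (*site symmetry*), they obtained two competing states above a critical training set size. Student units are aligned with teacher units in one state and anti-aligned in the other. The two learning curves coincide for $K\to\infty$. Later work has treated other activations [4] and, still assuming site symmetry, finite temperatures [5].

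Site symmetry retains three out of roughly $3K^2/2$ order parameters. It leaves open whether the remaining directions contain partially specialized or otherwise poor states. Further minima are known for the population loss, i.e. for infinitely many examples. Safran and Shamir [6] certified their existence, and Arjevani and Field [7] analysed several highly symmetric families. Huang, Loureiro and Sarao Mannelli [8] used a block ansatz to describe families labelled by the number of anti-aligned units. These studies concern particular minima and involve no entropy term.

The aim of this work is to determine how far the coincidence found in [3] extends within the same model. We show that it holds for *every* local minimum, at *every* finite training set size. In the specialized phase we determine the exact order in $K$ of the largest deviation. We also show that a small change of the activation destroys the coincidence.

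One ingredient is borrowed from Jin [9], who proved that signed permutations are the only local maximizers of the entrywise $\ell_4$ norm on the orthogonal group. His proof uses a rotation built from a largest entry, and we adapt that idea. Our overlap matrix is not orthogonal, however, and it is coupled to the student overlaps through the entropy.

Section 2 defines the model, Section 3 presents the results, and Section 4 gives an outlook. All proofs are in the Appendix.

## 2. Model and Analysis

### 2.1. Student and teacher scenario

For a standard Gaussian input $\xi\in\mathbb R^N$, the student output is $K^{-1/2}\sum_{i=1}^K g(w_i\cdot\xi)$, with unit vectors $w_i$ and $g(x)=\max\{0,x\}$. The teacher has the same form, with $K$ orthonormal vectors $w_j^*$. The order parameters are
$$R_{ij}=w_i\cdot w_j^*,\qquad Q_{ik}=w_i\cdot w_k .$$
We call $(R,Q)$ *admissible* if $Q$ is symmetric, $Q_{ii}=1$, and $\Sigma=Q-RR^\top$ is positive definite.

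### 2.2. Generalization error and free energy

The generalization error $\epsilon_g$ is half the mean squared difference of the outputs. Let $\mathbf 1$ be the all-ones vector, $\ell=\pi/2$, and
$$\psi(x)=\sqrt{1-x^2}+x\arcsin x-1 .$$
Standard Gaussians $u,v$ with correlation $x$ satisfy $2\pi\langle g(u)g(v)\rangle=1+\ell x+\psi(x)$, see [3]. Hence
$$2\pi K\epsilon_g=\frac\ell2\Big(\mathbf 1^\top\Sigma\mathbf 1+|R^\top\mathbf 1-\mathbf 1|^2\Big)+\frac12\sum_{i\ne k}\psi(Q_{ik})-\sum_{i,j}\psi(R_{ij})+K\psi(1).\tag{1}$$

Consider training at inverse temperature $\beta$ on $\alpha KN/\beta$ examples. For $N\to\infty$ and $\beta\to0$ the reduced free energy is $\alpha K\epsilon_g-\frac12\ln\det\Sigma$, up to a constant [1, 3]. We take this function as the definition of the model and rescale it to
$$F=2\pi K\epsilon_g-\frac\tau2\ln\det\Sigma,\qquad \tau=\frac{2\pi}{\alpha}.\tag{2}$$
A *metastable state* is any local minimum of $F$ on the full admissible set. Global minima are included.

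### 2.3. The reference learning curve

Set $t=0$ for $\alpha\le2\pi$. For $\alpha>2\pi$, let $t\in(0,1)$ be the unique solution of
$$\alpha(1-t^2)\arcsin t=2\pi t .$$
The site-symmetric learning curve of [3] for $K\to\infty$ is
$$\epsilon_\infty(\alpha)=\frac{\psi(1)-\psi(t)}{2\pi}.$$
It equals $\frac14-\frac1{2\pi}$ up to $\alpha=2\pi$ and decays like $1/(2\alpha)$ for large $\alpha$.

## 3. Results and Discussion

### 3.1. All metastable states share one learning curve

**Theorem 1.** *Fix $0<\alpha<\infty$ with $\alpha\neq2\pi$. There is a constant $C=C(\alpha)$ such that, for every $K$, every metastable state satisfies*
$$|\epsilon_g-\epsilon_\infty(\alpha)|\le\frac CK,\qquad \|R-tS\|_F^2+\|Q-I\|_F^2\le C$$
*for some signed permutation matrix $S$. For $\alpha=2\pi$ both bounds hold with $C\sqrt K$ in place of $C$.*

The Frobenius norm is not normalized here: the sum of all $2K^2$ squared deviations stays bounded. Above the transition, all but a bounded number of units therefore have overlap close to $+t$ or $-t$ with a teacher unit of their own. A state in which a fixed positive fraction of the units remains unspecialized cannot be stable for large $K$.

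### 3.2. The number of states and the optimal rate

For $\alpha>2\pi$ define
$$\kappa_\parallel=\frac{\tau(1+t^2)}{(1-t^2)^2}-\frac1{\sqrt{1-t^2}}>0 .$$

**Theorem 2.** *Fix $2\pi<\alpha<\infty$. For all sufficiently large $K$ and every signed permutation $S$, there is a metastable state in which every row of $R-tS$ has length $o(1)$, uniformly in $S$. In particular, there are at least $2^KK!$ metastable states. The errors $\epsilon_g^\pm$ of the states constructed for $S=\pm I$ satisfy*
$$\lim_{K\to\infty}K(\epsilon_g^--\epsilon_g^+)=\frac1\pi\left[\arcsin t-t+\frac{\arcsin t}{\kappa_\parallel}\Big(\frac1{\sqrt{1-t^2}}-1\Big)\right]>0.\tag{3}$$

Thus no sign pattern can be omitted from Theorem 1, and the rate $1/K$ is optimal throughout the specialized phase. For $\alpha\to\infty$ the right side of (3) tends to $\frac12-\frac1\pi$. This agrees with the limiting loss of the anti-aligned family in [7], where the weights are not normalized.

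### 3.3. Other activation functions

The proofs use only that $\ell>0$. For the leaky ReLU $\max\{x,ax\}$ with $0\le a<1$, the kernel is $(1-a)^2$ times the one above, with a different positive $\ell$. Theorems 1 and 2 therefore carry over, with $\alpha$ replaced by $(1-a)^2\alpha$ and all errors multiplied by $(1-a)^2$.

In contrast, a nonlinear odd component splits the learning curve.

**Theorem 3.** *Fix $2\pi<\alpha<\infty$, and let student and teacher use*
$$g(x)=\max\{0,x\}+\delta\,\mathrm{erf}(x/\sqrt2).$$
*For every sufficiently small $\delta>0$ and all $K\ge K_0(\alpha,\delta)$, there are two metastable states whose errors differ by at least $\frac{\delta^2}{\pi}\big(2\arcsin\frac t2-t\big)$.*

### 3.4. Practical relevance

The proof of Theorem 1 uses only a vanishing gradient and a positive semidefinite Hessian. Any stationary point that violates its bounds has a direction of strictly negative curvature. Whichever local minimum a training process selects, a wide ReLU student attains the equilibrium error up to a vanishing correction. Theorem 3 shows that this guarantee does not extend to all activations that are uniformly close to the ReLU.

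## 4. Conclusion and Outlook

In the matching student teacher scenario at high temperature, wide ReLU networks have exponentially many metastable states above the transition. All of them lie within $O(1/K)$ of one learning curve, and this order cannot be improved.

Our constants depend on $\alpha$ and come in part from compactness arguments. The results therefore give no numerical guarantee at a given width, and they do not decide the order of the transition at finite $K$. We also do not estimate the time needed to leave saddle points. It remains open whether (3) is the largest possible asymptotic gap, and whether Theorem 1 has an analogue at low temperature.

## Appendix A. Mathematical Details

Constants $c,C>0$ depend only on $\alpha$ and $\ell$ unless indicated otherwise. The operator norm is $\|\cdot\|$, and $e_i$ are the coordinate vectors.

Theorem 1 is proved in A.1–A.6. Stability first gives matrix inequalities with errors of bounded trace norm. Rotations then show that, with boundedly many exceptions, large overlaps are isolated in their rows and columns and every unit has such an overlap.

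### A.1. Scalar inequalities

Put
$$\kappa(x)=\frac{\arcsin x}{x}-1=\frac{x^2}6+\frac{3x^4}{40}+\cdots,\qquad \varphi(n)=(1-n)\big(1+\kappa(\sqrt n)\big).$$
The series has positive decreasing coefficients, and $\kappa(1)=\frac\pi2-1<\frac47$. It follows that $\kappa(x)/x^2$ increases with $|x|$, that $\varphi$ decreases from $1$ to $0$ with $\varphi'\le-\frac56$, and that
$$\tfrac16x^2\le\kappa\le\tfrac47x^2,\qquad \psi''-1\ge3\kappa,\qquad |x|\kappa(x)\le\tfrac4{11}\,x\arcsin x .\tag{A.1}$$
The last bound uses $\kappa/(|x|(1+\kappa))\le4|x|/(7+4x^2)$. We also have $\psi'=\arcsin$ and $x^2/2\le\psi\le x^2$.

For $\tau<1$, the definition of $t$ reads $\varphi(t^2)=\tau$. Write
$$\kappa_t=\kappa(t),\qquad s=1-t^2,\qquad n_0=1-\tau,\qquad \sigma^2=n_0-\kappa_t .$$
Then
$$(1+\tau)\kappa_t\le\tfrac43\sigma^2,\qquad \kappa_t\le\tfrac47n_0,\qquad (1+\tau)\kappa_t\le t^2 .\tag{A.2}$$
To see this, note that
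$$\kappa_t/t^2\le\tfrac16+\tfrac3{40}t^2+\tfrac{277}{840}t^4\le\tfrac47-\tfrac57s+\tfrac13s^2 .$$
Multiplication by $1+\frac54s$ gives $\kappa_t(1+\frac54s)\le\frac47t^2$, and hence
$$7\kappa_t+s(7\kappa_t+3\kappa_t^2)\le4t^2 .$$
Since $\tau=s(1+\kappa_t)$, the left side is at least $4(1+\tau)\kappa_t$, which gives the third claim. The same inequality can be rewritten as $7\kappa_t+\tau(4+3\kappa_t)\le4$, which gives the first two.

**Lemma 1.** *Let $0<\mu<1$, $\mu\le h\le1$ and $\gamma=1-h$. Suppose*
$$0\le Y\le\tfrac{16}9\mu^2\gamma h,\quad \gamma\le\Gamma\le\gamma+\sqrt{Y\gamma h},\quad (\zeta-\sqrt\mu)^2\le(1-\mu)Y,\quad \mu\Gamma\le w\le\tfrac54 .$$
*With $e=1-\sqrt\mu\,\zeta$ and $\chi=3\zeta^2-1-Y$, one has*
$$\Theta:=2e^2+w\chi+\Gamma-\mu(2\Gamma-\gamma+Y)>0 .$$

*Proof.* We have $Y\le\bar Y:=\frac{16}9\gamma h^3\le\frac3{16}$.

*Case $\chi<0$.* The ratio $x=\zeta/\sqrt\mu$ satisfies
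$$(x-1)^2\le\tfrac{16}9\mu(1-\mu)\gamma h\le\tfrac19 .$$
For $\mu\ge\frac12$ we also have $\gamma h\le\mu(1-\mu)$. If $\mu\ge\frac34$, this gives $x\ge\frac34$ and $\chi\ge\frac{81}{64}-\frac{19}{16}>0$. Hence $\mu<\frac34$, and so $Y\le\gamma$. If moreover $\mu>\frac12$, then $\Gamma\le(1-\mu)(1+\frac43\mu^2)\le\frac74(1-\mu)$. Therefore
$$\Gamma-\mu(2\Gamma-\gamma+Y)\ge-(2\mu-1)_+\Gamma\ge-\tfrac{14}{64}.$$
On the other hand $3\zeta^2=3x(1-e)\ge2(1-e)$, so
$$2e^2+w\chi\ge2e^2+\tfrac54\big(\tfrac{13}{16}-2e\big)\ge\tfrac{15}{64}.$$

*Case $\chi\ge0$.* If $\gamma=0$, then $\Theta\ge2(1-\mu)^2$. Otherwise use $w\ge\mu\Gamma$ and $2e^2+3\Gamma(1-e)^2\ge6\Gamma/(2+3\Gamma)$, and then increase $\mu$ to $h$ and $Y$ to $\bar Y$. This gives
$$\Theta\ge\Gamma\Big[\frac6{2+3\Gamma}+1-3h-h\bar Y\Big]+h(\gamma-\bar Y).$$
The right side is concave in $\Gamma$, and $\Gamma\in[\gamma,\gamma(1+y)]$ with $y=\frac43h^2$. It suffices to check the endpoints. At the left one, its quotient by $\gamma$ is
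$$\frac6{5-3h}+1-2h-\tfrac{16}9h^4(2-h)\ge3h^2+1-2h-\tfrac{16}9h^3>0 .$$
At the right one, $6/(2+3\Gamma)\ge\frac83-2\Gamma$ bounds the quotient below by
$$(1+y)\big[\tfrac53-y(1+2\gamma)-\gamma y^2\big]\ge(1+y)\big[\tfrac53-\tfrac43-\tfrac3{16}\big]>0,$$
where we used $h^2(3-2h)\le1$. ∎

### A.2. Stationarity and norm bounds

Fix a metastable state. Define
$$\tau\Sigma^{-1}=I+\Delta+\ell\,\mathbf 1\mathbf 1^\top,\qquad B_{ij}=R_{ij}\kappa(R_{ij}),\qquad M=RR^\top,$$
$$n_i=M_{ii},\qquad \rho_i=\sum_jR_{ij}B_{ij},\qquad c_j=\sum_iR_{ij}B_{ij},\qquad q_i=\sum_{k\ne i}Q_{ik}\arcsin Q_{ik}.$$
Stationarity of $F$ in $Q$ and $R$ means
$$\Delta_{ik}=\arcsin Q_{ik}\quad(i\ne k),\qquad \Delta R=B-\mathbf 1z^\top,\quad z=\ell(R^\top\mathbf 1-\mathbf 1).\tag{A.3}$$
With $y=\ell(Q-R)\mathbf 1$, it follows that
$$(I+\Delta)Q+\mathbf 1y^\top=(R+B)R^\top+\tau I .\tag{A.4}$$
The diagonal of this identity is
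$$1+\Delta_{ii}+q_i+y_i=n_i+\rho_i+\tau .\tag{A.5}$$

We claim that
$$\|Q\|,\ \|\Delta\|,\ \|B\|\le C,\qquad |y|,\ |z|,\ |\Sigma\mathbf 1|\le C/\sqrt K .\tag{A.6}$$
By (A.5), only large $K$ needs attention. Let $\lambda=\|Q\|\ge1$. Positivity of $\Sigma^{-1}$ gives $1+\Delta_{ii}>-\ell$. Summing (A.5) and using $\mathbf 1^\top R\mathbf 1\le(K\,\mathbf 1^\top Q\mathbf 1)^{1/2}$, we obtain
$$\|Q\|_F^2\le CK,\qquad \mathbf 1^\top Q\mathbf 1\le CK .$$
In particular $\lambda\le C\sqrt K$.

Since $|x\kappa(x)|\le x^2$, bounding absolute row and column sums gives $\|B\|\le\sqrt\lambda$. In the same way, (A.5) and $(Q^2)_{ii}\le\lambda$ show that $A=I+\Delta+\operatorname{diag}(y)$ has norm at most $C\lambda$. The transpose of (A.4), applied to $\mathbf 1$, reads
$$(KI-Q)y=\big(R(R+B)^\top+\tau I-QA\big)\mathbf 1 .$$
Thus $|y|\le C\lambda^2/\sqrt K$.

A unit top eigenvector $x$ of $Q$ satisfies $(x\cdot\mathbf 1)^2\le CK/\lambda$. The Schur product theorem gives $I+\Delta\succeq Q-(\frac\pi2+\ell)I$. Evaluating (A.4) on $x$ therefore yields
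$$\lambda(\lambda-\tfrac\pi2-\ell)\le C\lambda^{3/2},$$
so $\lambda\le C$. The remaining bounds in (A.6) follow from (A.3) and $\ell\mathbf 1\mathbf 1^\top\Sigma=\tau I-(I+\Delta)\Sigma$.

### A.3. Consequences of stability

Let $a,b$ be orthogonal to $R^\top\mathbf 1$, and put $\Omega=ab^\top-ba^\top$. Vary $R$ as $R\exp(\theta\Omega)$ at fixed $Q$. Then $\Sigma$, $R^\top\mathbf 1$ and $\|R\|_F$ stay fixed, and the second derivative of $F$ is
$$-\sum_{i,j}\big(\psi''(R_{ij})-1\big)(R\Omega)_{ij}^2-\operatorname{tr}(B^\top R\Omega^2).$$
It is nonnegative. With $G=R^\top\Delta R$, (A.1) and (A.3) give the *rotation inequality*
$$3\sum_{i,j}\kappa(R_{ij})(R\Omega)_{ij}^2\le|a|^2\,b^\top Gb+|b|^2\,a^\top Ga-2(a\cdot b)\,a^\top Gb .\tag{A.7}$$

**The matrix $\Delta$ has at most two negative eigenvalues.** By (A.7), $G$ has nonnegative trace on every plane orthogonal to $R^\top\mathbf 1$. This proves the claim if $R$ is invertible. If instead $Ru=0$ for a unit vector $u$, vary $R$ as $R+\theta xu^\top$. This gives
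$$\tau x^\top\Sigma^{-1}x\ge\sum_{i,j}\psi''(R_{ij})x_i^2u_j^2\ge|x|^2,$$
so $\Delta$ is positive semidefinite on $\mathbf 1^\perp$.

*Error convention.* Write $X\doteq X'$ if $X-X'$ has trace norm at most $C$. Write $X\lesssim X'$ if $X\preceq X'+E$ for some symmetric $E\doteq0$. The relation $\doteq$ is preserved under multiplication by bounded matrices. If $E\doteq0$, its singular value decomposition provides numbers $\varepsilon_i\ge0$ with
$$\sum_i\varepsilon_i\le C,\qquad |E_{ij}|\le\tfrac12(\varepsilon_i+\varepsilon_j),\qquad |Ee_i|^2+|E^\top e_i|^2\le\varepsilon_i .$$
Only finitely many such errors occur below. We fix one sequence $(\varepsilon_i)$, with sum at most $C$, that covers all of them together with their constant factors. It can also cover $|y_i|$, by (A.6).

Let $D\succeq0$ be the positive part of $\Delta$. Then
$$D\doteq\Delta,\qquad DR\doteq B,\qquad \Sigma\doteq\tau(I+D)^{-1}.\tag{A.8}$$
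Since $(1+D_{ii})^{-1}\le((I+D)^{-1})_{ii}\le1$, we obtain the first two of the inequalities
$$n_i\ge1-\tau-\varepsilon_i,\qquad \tau\le(1-n_i)(1+D_{ii})+\varepsilon_i,\qquad n_iD_{ii}+q_i\le\rho_i+\varepsilon_i .\tag{A.9}$$
The third follows by inserting the second in (A.5). Together with $\rho_i\le n_i\kappa(\sqrt{n_i})$, they imply
$$n_i\big(\tau-\varphi(n_i)\big)\le C\varepsilon_i .\tag{A.10}$$

**Proof of Theorem 1 for $\alpha\le2\pi$.** If $\tau>1$, (A.10) gives $\sum n_i\le C$. If $\tau=1$, it gives $\sum n_i^2\le C$, so $\sum n_i\le C\sqrt K$. In both cases $\|Q-I\|_F^2\le\sum q_i\le\sum n_i+C$. The error bound follows from (1) and (A.6). ∎

From now on $\tau<1$. By (A.10), $n_i\le t^2+C\varepsilon_i$. Then (A.5) gives $D_{ii}+q_i\le\kappa_t+C\varepsilon_i$.

The matrix $\Lambda=I+\Delta-Q$ has diagonal entries $\Delta_{ii}$. By (A.1), its absolute off-diagonal row sums are at most $\frac4{11}q_i$. Diagonal dominance gives $-\frac4{11}\kappa_tI\lesssim\Lambda\lesssim\kappa_tI$. Moreover,
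$$M\doteq I+D-\tau(I+D)^{-1}-\Lambda,\qquad I-D\preceq(I+D)^{-1}\preceq I .$$
Using (A.2), we conclude that
$$\sigma^2I\lesssim M\lesssim\tfrac54n_0I+(1+\tau)D .\tag{A.11}$$

Raise all singular values of $R$ that are below $\sigma$ to $\sigma$, and invert the result. By (A.11), this gives a matrix $V$ with
$$\|V\|\le1/\sigma,\qquad RV\doteq VR\doteq I .$$

Let $d_i$ and $p_i$ be $De_i$ and $Me_i$ with the $i$-th entry set to zero. By block inversion, the off-diagonal part of $(I+D)^{-1}e_i$ has length at most $|d_i|$. Since $M=Q-\Sigma$ and $|Q_{ik}|\le|\Delta_{ik}|$ for $i\ne k$,
$$|p_i|\le(1+\tau)|d_i|+C\sqrt{\varepsilon_i},\qquad |d_i|^2\le C(q_i+\varepsilon_i).\tag{A.12}$$
Finally let $\nu_j=|Re_j|^2$. Since $\nu_j^2\le(R^\top MR)_{jj}$, (A.8) and (A.11) give
$$\nu_j^2\le\tfrac54n_0\nu_j+(1+\tau)c_j+C\varepsilon_j .\tag{A.13}$$

### A.4. Large overlaps

For an entry $(i,j)$, let $u$ and $v$ denote its row and its column with that entry set to zero. Put $m=|R_{ij}|$ and $k=\kappa(m)$.

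**Lemma 2.** *For every $\eta>0$ there is $\theta>0$, independent of $K$ and of the state, with the following property. Suppose that $m\ge\eta$, that $\varepsilon_i+\varepsilon_j\le\theta$, and that no entry of $u$ or $v$ exceeds $m+\theta$ in modulus. Then $|u|,|v|<\eta$.*

*Proof.* Take a sequence of counterexamples with $\theta\to0$, and pass to a subsequence along which the bounded scalars below converge. All relations in this proof hold up to $o(1)$.

Write $n=n_i\in[n_0,t^2]$ and define
$$r=R^\top e_i/\sqrt n,\qquad a=\operatorname{sign}(R_{ij})\,e_j,\qquad b=\sqrt n\,Ve_i,\qquad x=b-r,$$
$$\mu=m^2/n,\qquad \omega_l=\kappa(R_{il})/k\in[0,1],\qquad h=\sum_l\omega_lr_l^2,\qquad \gamma=1-h,$$
$$Y=|x|^2,\qquad \zeta=a\cdot b,\qquad \Gamma=1-D_{ii}/k,\qquad w=\frac{c_j}{nk}-\mu .$$
Clearly $\mu\le h\le1$. We verify the other hypotheses of Lemma 1.

*Bound on $\zeta$.* We have $Rb=\sqrt n\,e_i$, so $r\cdot b=1$ and $x\perp r$. Since $a\cdot r=\sqrt\mu$, this gives $(\zeta-\sqrt\mu)^2\le(1-\mu)Y$.

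*Bound on $Y$.* Note that $\sum_l(\omega_l-h)^2r_l^2\le\gamma h$. Consequently
$$|d_i|\le|(D-khI)e_i|\le\sigma^{-1}|(B-khR)^\top e_i|\le k\sqrt{n\gamma h}/\sigma .\tag{A.14}$$
Applying $V$ to $Me_i=ne_i+p_i$ gives $x=-Vp_i/\sqrt n$. Also $k\le\kappa_tm^2/t^2\le\kappa_t\mu$. By (A.12) and (A.2), $Y\le\frac{16}9\mu^2\gamma h$.

*Bounds on $\Gamma$.* The last inequality of (A.9) gives $\Gamma\ge\gamma$. From $D\doteq BV$ we have $D_{ii}=k\sum_l\omega_lr_lb_l$. Therefore
$$\Gamma-\gamma=-\sum_l(\omega_l-h)r_lx_l\le\sqrt{Y\gamma h}.$$

*Bounds on $w$.* Since $D\succeq0$, we have $(DR)_{ij}^2\le D_{ii}(R^\top DR)_{jj}$. This reads $\mu\le(1-\Gamma)(\mu+w)$, so $w\ge\mu\Gamma$. Next, $c_j\le k\nu_j$, and $(1+\tau)k\le m^2$ by (A.2). Then (A.13) gives $\nu_j\le\frac54n+m^2$, so $w\le\frac54$.

We may apply (A.7) to $a$ and $b$. Indeed, the projection onto $R^\top\mathbf 1$ has rank at most one, so by the error convention it maps both vectors to $o(1)$. We have $R\Omega=(Ra)b^\top-\sqrt n\,e_ia^\top$. Keep only row $i$ and column $j$ on the left of (A.7), and divide by $nk$. With $e=1-\sqrt\mu\,\zeta$ and $Z=\sum_{l\ne j}\omega_lb_l^2$, this gives
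$$3e^2+3\zeta^2w+3\mu Z\le1-\Gamma+(1+Y)(\mu+w)-2\sqrt\mu\,\zeta .$$
The right side equals $e^2-\Gamma+(1+Y)w+\mu(|b|^2-\zeta^2)$. Furthermore,
$$|b|^2-\zeta^2=Z+\sum_l(1-\omega_l)(r_l+x_l)^2\le Z+2\Gamma-\gamma+Y .$$
Hence $\Theta\le0$ in the limit, and Lemma 1 forces $\mu=1$.

It follows that $u\to0$ and $\gamma\to0$. By (A.14) and (A.12), $p_i\to0$. The identity
$$Me_i=R_{ij}Re_j+Ru\tag{A.15}$$
then gives $v\to0$, a contradiction. ∎

Fix a small constant $\eta_0<\sqrt{n_0}/2$. Call an entry *matched* if $m\ge\sqrt{n_0}/2$ and $|u|,|v|\le\eta_0$. Each row and each column contains at most one matched entry.

**Lemma 3.** *If $\eta_0$ is small enough, the following hold.*

*(i) Every matched entry satisfies $|u|^2+|v|^2+q_i+|m-t|\le C(\varepsilon_i+\varepsilon_j)$.*

*(ii) For each $\eta>0$, at most $C_\eta$ unmatched entries have modulus at least $\eta$.*

*Proof.* (i) Write $\varepsilon=\varepsilon_i+\varepsilon_j$. Positivity of $D$ gives $k^2m^2\le D_{ii}c_j+C\varepsilon$. Multiply by $n_i=m^2+|u|^2$ and use (A.9):
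$$k^2m^2(m^2+|u|^2)\le(km^2+|u|^4)(km^2+|v|^4)-km^2q_i+C\varepsilon .$$
By (A.12) and (A.15), $|v|^2\le C(|u|^2+q_i+\varepsilon)$. Together these give
$$|u|^2+|v|^2+q_i\le C(|u|^4+|v|^4+\varepsilon).$$
For small $\eta_0$ the quartic terms can be absorbed on the left.

The $(i,j)$ entry of $DR\doteq B$ now gives $D_{ii}=k+O(\varepsilon)$. Block inversion in (A.8) gives $1-n_i=\tau/(1+D_{ii})+O(|d_i|^2+\varepsilon)$. Thus $\varphi(m^2)=\tau+O(\varepsilon)$, and $|m-t|\le C\varepsilon$.

(ii) We may assume $\eta\le\eta_0$. Take $\theta\le n_0/2$ from Lemma 2. Start at an unmatched entry of modulus at least $\eta$. As long as possible, move within the current row or column to an entry whose modulus is larger by more than $\theta$. The process ends after at most $1/\theta$ moves.

Suppose the final entry has $\varepsilon_i+\varepsilon_j\le\theta$. By Lemma 2 and (A.9) it is matched, and it is the only entry of modulus at least $\eta$ in its row and column. Then no move was made, which is a contradiction.

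The process therefore ends in one of at most $C/\theta$ exceptional rows or columns. Each row and column has at most $C/\eta^2$ entries of modulus at least $\eta$. Retracing the moves bounds the number of starting points. ∎

### A.5. Units without a large overlap

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and of columns that contain no matched entry. They have the same size.

**Lemma 4.** $|\mathcal I|\le C$.

*Proof.* Suppose $|\mathcal I|\to\infty$ along a sequence of states. By Lemma 3(i), the blocks $\mathcal I\times\mathcal J^c$ and $\mathcal I^c\times\mathcal J$ of $R$ have bounded Frobenius norm.

*Step 1: choice of a scale.* Let $T(\theta)$ be the sum of $\rho_i$ over those $i\in\mathcal I$ with $\rho_i<\theta$. For fixed $\theta$, Lemma 3(ii) shows that only boundedly many rows of $\mathcal I$ are omitted. By (A.9), the squared entries of the remaining rows in the columns $\mathcal J$ sum to at least $n_0|\mathcal I|-C_\theta$. Cauchy–Schwarz and (A.1) give $\liminf T(\theta)\ge n_0^2/6$.

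Pass to a subsequence along which $T(\theta)$ converges in $[0,\infty]$ for all rational $\theta$. If the limits are infinite, then $T(\theta)/T(1)\to1$. If they are finite, they decrease to a positive number as $\theta\downarrow0$. In either case we can let $\theta\to0$ so slowly that
$$T:=T(\theta)\ge c,\qquad T(\theta^4)=(1-o(1))T,\qquad T(1)=O(T).$$
Put $\mathcal I'=\{i\in\mathcal I:\rho_i<\theta\}$, and let $P'$ be the corresponding coordinate projection. All entries in these rows are $o(1)$, and $|\mathcal I\setminus\mathcal I'|=O(T/\theta)$.

*Step 2: two traces.* Let $V_0$ invert $R$ on its singular values of size at least $\sigma/2$ and vanish on the others. By (A.11), $RV_0$ and $V_0R$ are orthogonal projections of bounded corank. Let $\Pi$ be the orthogonal projection onto the vectors $x$ supported on $\mathcal I'$ that satisfy
$$x\perp\mathbf 1,\qquad \Delta x=Dx,\qquad x,\ \Delta x\in\operatorname{ran}(RV_0).$$
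Then $P'-\Pi$ has bounded rank, and $X=\Pi\Delta\Pi\succeq0$.

By (A.3), the identities $\Pi\Delta R=\Pi B$ and $\Delta\Pi=V_0^\top B^\top\Pi$ hold exactly. Since the entries in the rows $\mathcal I'$ are $o(1)$, we have $\|P'B\|_F^2=o(T)$. Hence $\|\Delta\Pi\|_F=o(\sqrt T)$.

From $M-n_0I\doteq Q-I+\tau(I+D)^{-1}D$ we get
$$|(M-n_0I)e_i|\le C|\Delta e_i|+C\sqrt{\varepsilon_i},\tag{A.16}$$
and so $\|(M-n_0I)\Pi\|_F=O(\sqrt T)$. By Cauchy–Schwarz, $\operatorname{tr}(XM)$ and $\operatorname{tr}(\Pi\Delta M)$ both equal $n_0\operatorname{tr}X+o(T)$. Also
$$\operatorname{tr}(\Pi\Delta M)=\operatorname{tr}(\Pi BR^\top)=T+O(\|P'B\|_F).$$
Therefore
$$n_0\operatorname{tr}X=(1+o(1))T,\qquad \operatorname{tr}(R^\top XR)=(1+o(1))T.\tag{A.17}$$

*Step 3: good rows and columns.* Call $i\in\mathcal I'$ *good* if $\rho_i<\theta^4$ and $\varepsilon_i+|(I-\Pi)e_i|^2\le\sqrt\theta$. The second condition fails for $O(\theta^{-1/2})$ rows. The good rows thus carry $(1-o(1))T$ of the sum of the $\rho_i$.

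Call $j\in\mathcal J$ *good* if $\varepsilon_j+|(I-\Pi)Re_j|^2\le\sqrt\theta$. These quantities sum to at most $C+|\mathcal I\setminus\mathcal I'|$, so $O(T\theta^{-3/2})$ columns of $\mathcal J$ fail.

In good rows, $\kappa(R_{ij})\le C\theta^2$. Removing the failing columns therefore loses $O(T\sqrt\theta)$, and removing $\mathcal J^c$ loses $O(\theta^2)$. Hence
$$\sum_{i,j\ \mathrm{good}}R_{ij}^2\kappa(R_{ij})=(1-o(1))T.\tag{A.18}$$

The following estimates are uniform over good indices. A good row has $\Delta e_i=V_0^\top B^\top e_i+o(1)=o(1)$, so $Me_i=n_0e_i+o(1)$ by (A.16). A good column has squared length $o(1)$ outside $\mathcal I'$. Thus $c_j=o(1)$, and $\nu_j\le\frac54n_0+o(1)$ by (A.13).

*Step 4: averaging the rotations.* For good $i$ and $j$, take
$$a=V_0\Pi Re_j=e_j+o(1),\qquad b=V_0\Pi e_i=R^\top e_i/n_0+o(1).$$
Then $Ra=\Pi Re_j$ and $Rb=\Pi e_i$, so both vectors are exactly orthogonal to $R^\top\mathbf 1$. We also have $a\cdot b=o(1)$, $|b|^2=1/n_0+o(1)$ and $(R\Omega)_{ij}=-1+o(1)$. Since $X\succeq0$, the mixed term in (A.7) is negligible relative to the other two. Thus
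$$(3-o(1))\,\kappa(R_{ij})\le X_{ii}+(R^\top XR)_{jj}/n_0 .$$
Multiply by $R_{ij}^2$ and sum over good pairs. By (A.17) and (A.18),
$$(3-o(1))T\le(1+o(1))\Big(n_0\operatorname{tr}X+\tfrac54\operatorname{tr}(R^\top XR)\Big)=\big(\tfrac94+o(1)\big)T .$$
This is a contradiction. ∎

### A.6. Proof of Theorem 1 for $\alpha>2\pi$

Extend the matched entries, with their signs, to a signed permutation $S$. Sum Lemma 3(i) over the matched entries. By Lemma 4 and (A.6), the remaining rows contribute a bounded amount. We obtain
$$\|R-tS\|_F^2+\|Q-I\|_F^2\le C,\qquad \sum_{i,j}\psi(R_{ij})=K\psi(t)+O(1).$$
The first term of (1) is bounded by (A.6), and the second by $\|Q-I\|_F^2$. Hence $2\pi K\epsilon_g=K(\psi(1)-\psi(t))+O(1)$. ∎

### A.7. Construction of the states in Theorem 2

After permuting the student units, we may assume that $S$ is diagonal. Let $r_i$ be the rows of $R$, and let $\hat\Sigma$ be $\Sigma$ rescaled to unit diagonal. Define
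$$f(r)=-\sum_j\psi(r\cdot e_j)-\frac\tau2\ln(1-|r|^2),\qquad H(Z)=\operatorname{tr}(Z-I-\ln Z).$$
After subtracting a constant,
$$F=\sum_i\big[f(r_i)-f(te_1)\big]+\frac\ell2\big(\mathbf 1^\top\Sigma\mathbf 1+|R^\top\mathbf 1-\mathbf 1|^2\big)+\frac12\sum_{i\ne k}\psi(Q_{ik})+\frac\tau2H(\hat\Sigma).\tag{A.19}$$
The points $\pm te_j$ are stationary for $f$. The Hessian there is diagonal, with transverse entries $\kappa_t$ and longitudinal entry
$$\kappa_\parallel=\kappa_t+2(1+\kappa_t)t^2/s-(s^{-1/2}-1)>\kappa_t .$$

If both signs occur at least $\sqrt K$ times in $S$, let $P$ project onto the span of $\mathbf 1$ and $S\mathbf 1$. Otherwise let $P=\mathbf 1\mathbf 1^\top/K$. In both cases $P_{ii}\le K^{-1/2}$ and $\|(I-P)SP\|_F=o(1)$.

Put $X=R-tS$. Let $U$ be the set of admissible points with
$$\|X\|_F\le C_0,\qquad \|(I-P)X\|_F\le\eta,$$
where $C_0$ is a large constant and $\eta$ a small one. Since $F$ diverges as $\det\Sigma\to0$, it attains its minimum on $U$. We show that the minimum is interior.

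*Lower bound.* Put $Y=PR$ and $Z=P\Sigma P$, and regard $Z$ as an operator on $\operatorname{ran}P$. Define
$$\Phi(Y,Z)=\frac{\kappa_t}2\|Y-tPS\|_F^2+\frac\ell2\big(\mathbf 1^\top Z\mathbf 1+|Y^\top\mathbf 1-\mathbf 1|^2\big)+\frac14\|YY^\top+Z-P\|_F^2+\frac\tau2H(Z/s).$$
The function $H$ is the trace of a nonnegative convex function, so it decreases under compression to a subspace. Compressing to the direction $\mathbf 1$ and minimizing one scalar gives
$$\frac\ell2\mathbf 1^\top Z\mathbf 1+\frac\tau2H(Z/s)\ge\Phi_0:=\frac\tau2\ln\Big(1+\frac{\ell Ks}\tau\Big),$$
with equality at a bounded matrix $Z_0$. Let $\Phi_*$ be the minimum of $\Phi$ over all $Y=PY$ and $Z\succ0$. The choice $(P,Z_0)$ shows that $\Phi_*\le\Phi_0+C$, with $C$ independent of $C_0$.

We compare (A.19) with $\Phi$ on $U$, term by term.

- The cubed row lengths of $X$ sum to at most $o(1)+4\eta\|(I-P)X\|_F^2$. This controls the Taylor remainder of $f$.
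- The sum over $Q_{ik}$ is at least $\frac14\|P(Q-I)P\|_F^2$.
- We have $P\operatorname{diag}(\Sigma)P=sP+o(1)$. Compressing $\hat\Sigma$ to $\operatorname{diag}(\Sigma)^{1/2}\operatorname{ran}P$ therefore gives $H(\hat\Sigma)\ge H(Z/s)-o(1)(1+\operatorname{tr}Z)$.

Since $\Phi-\Phi_0$ grows quadratically in $\operatorname{tr}Z$, this trace is bounded wherever $F\le\Phi_*+1$. At all such points of $U$,
$$F\ge\Phi(Y,Z)+\frac{\kappa_t}4\|(I-P)X\|_F^2-o(1).\tag{A.20}$$
Consequently $F\ge\Phi_*+c$ whenever either inequality defining $U$ is an equality.

*Trial state.* Let $(Y,Z)$ minimize $\Phi$. The matrices $Y,Z$ and the vector $Y^\top\mathbf 1-\mathbf 1$ are bounded. Stationarity under scaling of $Z$ shows that $\mathbf 1^\top Z\mathbf 1$ is bounded too.

If $P$ has rank one, then $Y=P+o(1)$. If $P$ has rank two, it commutes with $S$. In that case $\Phi$ depends on $Y$ only through $YY^\top$ and a linear function of $PYP$, so by polar decomposition we can choose $Y=PYP$.

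Set
$$R=Y+t(I-P)S,\qquad \Sigma=Z+s(I-P),\qquad Q=RR^\top+\Sigma .$$
Up to $o(1)$ in Frobenius norm, $Q-I=YY^\top+Z-P$ and $X=PXP$. The diagonals of $Q-I$ and $X$ thus have length $o(1)$, and all their rows have length $o(1)$.

Rescale the student vectors so that $Q_{ii}=1$. This changes $R$ and $Q$ by $o(1)$ in Frobenius norm. It changes the sum of the student vectors by $o(1)$ and leaves $\hat\Sigma$ unchanged. The inequality $\ln x\le x-1$, applied to the diagonal of $\Sigma/s$ before rescaling, gives $H(\hat\Sigma)\le H(Z/s)$. The resulting point lies in $U$ and has $F\le\Phi_*+o(1)$.

The minimum on $U$ is therefore a metastable state. By (A.20), it has $\|(I-P)X\|_F=o(1)$, so every row of $X$ has length $o(1)$. All estimates are uniform in $S$, and distinct $S$ give distinct states.

*The rank-one case.* Here $Z_0=o(1)$, so deleting the term $\frac14\|YY^\top+Z-P\|_F^2$ changes $\Phi_*$ by only $o(1)$. The lower bound then needs only $\psi\ge0$ for the sum over $Q_{ik}$. Retaining that sum shows that it is $o(1)$ at the minimum.

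### A.8. The gap between the aligned and anti-aligned states

Take $S=\pm I$, and write $m=\pm t$ and $\lambda=1+\kappa_t$. By A.7, the constructed state satisfies, in Frobenius norm,
$$R=mI+(1-m)P+o(1),\qquad Q=I+o(1).$$
The off-diagonal part of $\Delta$ thus has Frobenius norm $o(1)$, while those of $R$ and $\Sigma$ are bounded. The diagonal of (A.3), together with $|z|=o(1)$, gives $\|\Delta-\kappa_tI\|_F=o(1)$.

Evaluate (A.3) and $(I+\Delta+\ell\mathbf 1\mathbf 1^\top)\Sigma=\tau I$ on the unit vector $\mathbf 1/\sqrt K$. Using (A.6), we find
$$\sum_iz_i\to-\kappa_t(1-m),\qquad \ell\,\mathbf 1^\top\Sigma\mathbf 1\to\tau .$$

Put $a=\sum_i(\Delta_{ii}-\kappa_t)$ and $b=\sum_i(R_{ii}-m)$. Linearize the diagonals of the same two matrix equations and sum over $i$. The quadratic remainders and the off-diagonal terms of $\Delta$ contribute $o(1)$. Since $\sum_{i\ne j}R_{ij}^2\to(1-m)^2$, we obtain
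$$ma+(\lambda-\psi''(t))\,b=\kappa_t(1-m)+o(1),$$
$$sa-2\lambda mb=\lambda(1-m)^2-\tau+o(1).$$
Eliminating $a$ gives
$$s\kappa_\parallel b=s\kappa_t(1-m)-\lambda m(1-m)^2+m\tau+o(1).$$
By (1),
$$2\pi K(\epsilon_g-\epsilon_\infty)=\frac\tau2-\lambda mb-\frac{(1-m)^2}2+o(1).$$
The part of this expression that is odd in $m$ equals $-m\big[\kappa_t+\lambda(\psi''(t)-1)/\kappa_\parallel\big]$. Since $\lambda t=\arcsin t$, this proves (3) and completes the proof of Theorem 2. ∎

### A.9. Proof of Theorem 3

The odd part of the ReLU is linear, so its cross-correlation with the error function is linear in the overlap. The kernel of $\mathrm{erf}(x/\sqrt2)$ at overlap $x$ is $\frac2\pi\arcsin\frac x2$ [1]. Thus (1) holds with a larger $\ell$ and with $\psi$ replaced by
$$\psi_\delta=\psi+\delta^2\psi_o,\qquad \psi_o(x)=4\arcsin\tfrac x2-2x .$$
The function $\psi_o$ is odd, increasing and $O(|x|^3)$. In particular $\psi_\delta\ge0$ for small $\delta$.

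The nondegenerate minima $\pm te_j$ of $f$ persist as minima $m_\pm e_j$. Since $\psi_o'(\pm t)>0$, both move in the positive direction, so $m_+>t>-m_->0$. By continuity, the transverse curvature remains positive and smaller than the longitudinal one.

The rank-one construction of A.7 therefore applies with $tS$ replaced by $m_\pm I$, with $s=1-m_\pm^2$, and with $\kappa_t$ replaced by $\tau/s-1$. It yields two metastable states with $\|R-m_\pm I\|_F=O(1)$.

At these states all four terms of (A.19) are nonnegative, and their sum is $O(\ln K)$. By (1),
$$2\pi\epsilon_g^\pm\to\psi_\delta(1)-\psi_\delta(m_\pm).$$
Finally, $\psi_\delta(m_+)-\psi_\delta(m_-)>\delta^2\psi_o(t)$. Dividing by $2\pi$ gives the stated gap for all large $K$. ∎
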